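# A Short Proof of Dantzig's Bound for the Bounded Multiple-Class Binary Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bounded multiple-class binary knapsack problem, the weight of an item is its multiplicity times the weight of its class. A selection must respect a bound on its total weight and a bound on its total multiplicity in each class. For non-negative data, Vanderbeck (2002) proved that the LP relaxation has a greedy optimal solution and can be solved with a linear number of arithmetic operations and comparisons. This paper derives both statements from one operation, which truncates the partial sums of a vector at a given level. Truncating within each class, and then once overall, gives a feasible solution whose partial sums equal their obvious upper bounds. Optimality follows by summation by parts, and the same truncations form the linear time algorithm. The proof uses no duality, submodularity or exchange argument, and the only result it imports is linear time selection. It also covers lower bounds and equality constraints on the classes.

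**Keywords:** Knapsack problem, linear programming relaxation, greedy algorithm.

## 1 Introduction

The LP relaxation of the 0-1 knapsack problem is solved by packing the items in order of non-increasing profit per unit of weight (Dantzig, 1957). This solution can be found in linear time, without sorting (Balas and Zemel, 1980). Vanderbeck (2002) extended both facts to the Bounded Multiple-Class Binary Knapsack Problem (BMCBKP). That model gives a binary form of the bounded integer knapsack problem in which each solution has one representation, and it occurs in branch-and-price algorithms for cutting stock.

An instance has a capacity $W$ and $n$ classes. Class $i$ has a weight $w_i$, a bound $b_i$ and $n_i\ge 1$ items. Its item $j$ has a profit $p_{ij}$ and a multiplicity $m_{ij}$. The capacity, weights, bounds, profits and multiplicities are non-negative reals. The problem is

$$\max \quad \sum_{i=1}^{n}\sum_{j=1}^{n_i} p_{ij}\,x_{ij} \tag{1}$$

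subject to

$$\sum_{i=1}^{n}\sum_{j=1}^{n_i} m_{ij}\,w_i\,x_{ij}\le W, \tag{2}$$

$$\sum_{j=1}^{n_i} m_{ij}\,x_{ij}\le b_i \qquad\text{for all } i, \tag{3}$$

$$x_{ij}\in\{0,1\}\qquad\text{for all } (i,j). \tag{4}$$

Its LP relaxation has $0\le x_{ij}\le 1$ in place of (4). We write $m=\sum_i n_i$ for the number of items. Running times count arithmetic operations and comparisons at unit cost.

In Section 3, we prove that the greedy algorithm solves the relaxation, recover Vanderbeck's description of the solution by critical items, and compute it in time $O(m)$. Section 4 works through a small instance. In Section 2, we compare the argument with earlier ones and identify what it borrows from them.

## 2 Motivations

Vanderbeck (2002) proves optimality by constructing three families of dual variables. He checks their signs, verifies the dual constraints in three cases, and matches the primal and dual values. The time bound requires a second argument. It is a median search for the multiplier of (2), which keeps track of the classes whose bounds become active and solves their sub-problems along the way.

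A more conceptual proof, the simplest we know from earlier work, can be assembled from two general results.

The first is the greedy theorem of Edmonds (1970). Let $f$ be a non-decreasing submodular function on the subsets of $\{1,\ldots,m\}$ with $f(\emptyset)=0$, and let $r_1\ge\cdots\ge r_m\ge0$. Then the vector with partial sums $f(\{1,\ldots,l\})$ maximizes $\sum_k r_ky_k$ over the polymatroid

$$\Big\{y\ge0:\ \sum_{k\in S}y_k\le f(S)\ \text{ for all } S\Big\}.$$

Submodularity shows that this vector is feasible, and summation by parts shows that it is optimal. After rescaling, the relaxation of BMCBKP bounds the sums over a laminar family of sets. Such constraints are known to define a polymatroid (see, for instance, Schoot Uiterkamp, Gerards and Hurink, 2020b).

The second result comes from resource allocation, where constraints of type (3) are called generalized upper bounds (Federgruen and Zipkin, 1983). One can solve each class separately and use the results as bounds on the individual variables of a problem with a single constraint (Hochbaum, 1994). Hochbaum and Hong (1995) obtain linear time for separable convex quadratic objectives. Schoot Uiterkamp, Gerards and Hurink (2020a) give such a reduction for a quadratic problem with both lower and upper class bounds. For a linear objective, the resulting sub-problems can be solved by the method of Balas and Zemel.

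Our proof takes the summation by parts from the first source, the two-stage construction from the second, and the halving search from Balas and Zemel. None of these ideas is new. The simplification comes from writing the two-stage construction in terms of partial sums, after which neither general result is needed:

- Each stage only lowers entries, so feasibility is immediate. There is no submodular function to verify, no polymatroid to identify with the feasible region, and no induction over subsets.
- The partial sums of the constructed vector are exactly the bounds that one reads off the constraints. No separate lemma is needed to show that replacing class bounds by item bounds preserves the optimum.

What remains of the optimality proof is inequality (9) and identity (10) below. The theorems of Dantzig and of Balas and Zemel are not assumed, and they follow as special cases. For the running time we use, as the original proof does, the selection theorem of Blum, Floyd, Pratt, Rivest and Tarjan (1973): *the element of any given rank among $s$ elements of a totally ordered set can be found in worst-case time $O(s)$, if comparisons take constant time.*

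## 3 Computing the LP Bound by Truncation

We may assume that every item has positive weight. Indeed, an item with $m_{ij}=0$ is set to 1 and removed, and any class left empty is discarded. A class with $w_i=0$ does not interact with the others. It is solved as a separate one-class instance, with class weight 1 and capacity equal to its total multiplicity.

Index the items by $k=1,\ldots,m$, and let $K^i$ be the set of indices of class $i$. Item $k\in K^i$ has profit $\tilde p_k$, multiplicity $\tilde m_k$, weight $\tilde w_k=\tilde m_kw_i$ and ratio $r_k=\tilde p_k/\tilde w_k$. Choose the indexing, with ties broken in any way, so that

$$r_1\ge r_2\ge\cdots\ge r_m\ge r_{m+1}:=0. \tag{5}$$

The *greedy algorithm* starts from $x=0$ and raises $x_1,\ldots,x_m$ in turn, each as far as the constraints of the relaxation allow.

For $z\in\mathbb R^m$, write $z[l]=z_1+\cdots+z_l$, with $z[0]=0$. Let $z^i$ be the vector that agrees with $z$ on $K^i$ and is zero elsewhere. With $y_k=\tilde w_kx_k$ and $B_i=b_iw_i$, the relaxation becomes

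$$\max\Big\{\sum_k r_ky_k:\quad 0\le y\le\tilde w,\quad y^i[m]\le B_i\ \text{ for all } i,\quad y[m]\le W\Big\}. \tag{6}$$

Given a vector $z\ge0$ and a level $B\ge0$, define the *truncation* $T_Bz$ by its partial sums:

$$(T_Bz)[l]=\min\{B,\ z[l]\}\qquad\text{for } l=0,\ldots,m.$$

Thus $T_Bz=z$ if $z[m]\le B$. Otherwise

$$T_Bz=(z_1,\ldots,z_{d-1},\ B-z[d-1],\ 0,\ldots,0), \tag{7}$$

where the *cut index* $d$ is the first index with $z[d]>B$. In both cases $0\le T_Bz\le z$, and the entries of $T_Bz$ sum to at most $B$.

The solution will be obtained by truncating each class at $B_i$ and the result at $W$. The critical items in the following statement, which keeps the notation of Vanderbeck (2002, Proposition 1), are the cut indices of these truncations.

**Proposition 1** *For non-negative data with positive item weights, the greedy algorithm returns an optimal solution $x$ of the LP relaxation of (1-4).*

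*This solution has the following form. Let $c_i$ be the first index in $K^i$ with $\sum_{k\in K^i,\,k\le c_i}\tilde m_k>b_i$, or $m+1$ if there is none. For $1\le l\le m+1$, put $K^i(l)=\{k\in K^i: k<\min\{c_i,l\}\}$, $I(l)=\{i: c_i<l\}$ and*

$$W(l)=\sum_i\sum_{k\in K^i(l)}\tilde w_k+\sum_{i\in I(l)}w_i\Big(b_i-\sum_{k\in K^i(l)}\tilde m_k\Big).$$

*If $W(m+1)>W$, let $c$ be the highest index in $\{1,\ldots,m\}$ with $W(c)\le W<W(c)+\tilde w_c$. Otherwise let $c=m+1$. Then*

$$\begin{aligned}
x_k&=1 &&\text{for } k\in\textstyle\bigcup_i K^i(c),\\
x_{c_i}&=\Big(b_i-\sum_{k\in K^i(c)}\tilde m_k\Big)\Big/\tilde m_{c_i} &&\text{for } i\in I(c),\\
x_c&=\big(W-W(c)\big)/\tilde w_c &&\text{if } c\le m,
\end{aligned}$$

*and all other entries of $x$ are zero.*

**Proof:** Let

$$u=\sum_i T_{B_i}\tilde w^i\qquad\text{and}\qquad g=T_Wu. \tag{8}$$

The vector $g$ is feasible for (6), because $0\le g\le u\le\tilde w$, $\ g^i[m]\le u^i[m]\le B_i$ and $g[m]\le W$. For any feasible $y$ and any $l$, the constraints give

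$$y[l]\ \le\ \min\Big\{W,\ \sum_i\min\{B_i,\ \tilde w^i[l]\}\Big\}\ =\ g[l], \tag{9}$$

where the equality is the definition of $g$. By summation by parts, (5) and (9),

$$\sum_{k=1}^m r_k\,(g_k-y_k)=\sum_{l=1}^m(r_l-r_{l+1})\,\big(g[l]-y[l]\big)\ \ge\ 0. \tag{10}$$

So $g$ is optimal.

It remains to recognize $g$ in the two descriptions of the statement. Suppose that the greedy algorithm, expressed in the variables $y$, has chosen $g_1,\ldots,g_{k-1}$. It can choose $g_k$ next, since every vector between $0$ and $g$ is feasible. It cannot choose more, by (9) with $l=k$. Hence it returns $g$.

For the formulas, apply (7) to each class. On $K^i$, the vector $u$ equals $\tilde w$ before $c_i$ and vanishes after $c_i$, and $u_{c_i}=w_i(b_i-\sum_{k\in K^i,\,k<c_i}\tilde m_k)$ if $c_i\le m$. Therefore $W(l)=u[l-1]$. If $u[m]\le W$, then $c=m+1$ and $g=u$. Otherwise, the cut index $d$ of $T_Wu$ satisfies

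$$W(d)\le W<u[d]\le W(d)+\tilde w_d,$$

while $W(l)\ge u[d]>W$ for all $l>d$. So $c=d$, and (7) gives $g=(u_1,\ldots,u_{c-1},W-W(c),0,\ldots,0)$. In both cases, $x_k=g_k/\tilde w_k$ has the stated values. ∎

The original statement takes every $c_i$ to be an actual item and assumes $\sum_i b_iw_i>W$. In that situation $W(m+1)=\sum_i b_iw_i>W$, so the value $m+1$ never occurs and the two statements coincide.

Formula (8) is also an algorithm, and it does not require sorting. Break ties in (5) by position in the input, so that any two items can be compared in constant time. Let $z\ge0$ be stored on an unsorted non-empty list $S$ of items, and be zero elsewhere. The following procedure overwrites $z$ with $T_Bz$.

**Step 1:** If $S=\{k\}$, replace $z_k$ by $\min\{z_k,B\}$ and stop.

**Step 2:** Use selection to split $S$ into the set $S'$ of its first $\lfloor|S|/2\rfloor$ items in the order (5) and the remainder $S''$. Compute $\sigma=\sum_{k\in S'}z_k$.

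**Step 3:** If $\sigma>B$, set $z$ to zero on $S''$ and replace $S$ by $S'$. Otherwise, replace $B$ by $B-\sigma$ and $S$ by $S''$. Return to Step 1.

Correctness follows from (7). If $\sigma>B$, the cut index lies in $S'$, so the entries on $S''$ become zero. If $\sigma\le B$, the entries on $S'$ are kept and those on $S''$ are truncated at $B-\sigma$. A round costs $O(|S|)$ and leaves at most $\lceil|S|/2\rceil\le\frac23|S|$ items, so the total cost is linear in the initial length of the list. Computing $u$ therefore takes time $O(\sum_i n_i)=O(m)$, and computing $g$ from $u$ takes another $O(m)$. The treatment of zero weights at the start of this section is also linear. This proves the second part of Vanderbeck's theorem.

**Proposition 2** *For non-negative data, an optimal solution of the LP relaxation of (1-4) can be computed with $O(m)$ arithmetic operations and comparisons in the worst case.*

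Vanderbeck also considers classes with a lower bound or an equality constraint in place of (3). All these variants are covered by imposing $L_i\le y^i[m]\le B_i$ in (6), where $0\le L_i\le B_i$ and $B_i$ may be infinite. We assume that $L_i\le\tilde w^i[m]$ for all $i$ and that $R=W-\sum_iL_i\ge0$, since otherwise the problem is infeasible. With $u$ as in (8), put

$$v=\sum_iT_{L_i}u^i\qquad\text{and}\qquad g=v+T_R(u-v).$$

Here $0\le v\le u$ and $v^i[l]=\min\{L_i,\tilde w^i[l]\}$, so that $v^i[m]=L_i$. The vector $g$ is feasible because $v\le g\le u$ and $g[m]\le v[m]+R=W$.

Any feasible $y$ satisfies $y[l]\le u[l]$, as before. The weight that it takes from class $i$ after position $l$ is

$$y^i[m]-y^i[l]\ \ge\ \max\{0,\ L_i-\tilde w^i[l]\}\ =\ L_i-v^i[l].$$

Summing over $i$ and using $y[m]\le W$ gives $y[l]\le R+v[l]$. Hence

$$y[l]\le\min\{R+v[l],\ u[l]\}=g[l],$$

and (10) shows that $g$ is optimal. Each item takes part in three truncations, so the time is again $O(m)$.

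## 4 Numerical Example

Take $W=14$ and two classes with $w_1=2$, $w_2=3$ and $b_1=b_2=4$, so that $B_1=8$ and $B_2=12$. Table 1 lists six items in the order (5), followed by the two stages of (8).

Table 1: *The two truncations on an instance with six items.*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| class | 1 | 2 | 1 | 1 | 2 | 2 |
| $\tilde m_k$ | 2 | 1 | 4 | 1 | 2 | 4 |
| $\tilde p_k$ | 24 | 15 | 32 | 6 | 12 | 12 |
| $\tilde w_k$ | 4 | 3 | 8 | 2 | 6 | 12 |
| $r_k$ | 6 | 5 | 4 | 3 | 2 | 1 |
| $u_k$ | 4 | 3 | 4 | 0 | 6 | 3 |
| $g_k$ | 4 | 3 | 4 | 0 | 3 | 0 |
| $g[k]$ | 4 | 7 | 11 | 11 | 14 | 14 |
| $x_k$ | 1 | 1 | 1/2 | 0 | 1/2 | 0 |

The class truncations cut at $c_1=3$ and $c_2=6$, and the final truncation cuts at $c=5$. Every difference $r_l-r_{l+1}$ equals 1, so the profit of any feasible $y$ is $\sum_l y[l]$. By (9), this is at most $4+7+11+11+14+14=61$. The solution $x$ attains the bound, with profit $24+15+16+6=61$.
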